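\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,url,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\hat{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title[Fragile information at quasi-polynomial rates]{Sending Fragile Quantum Information at Quasi-Polynomial Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

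\begin{document}

\begin{abstract}
Some channels have non-zero quantum capacity although they almost always hand an almost perfect copy of the input to the environment. The rates previously obtained for them are exponentially small. We show that recursive codes do far better. Suppose that a finite-dimensional channel has two orthogonal pure inputs, that the receiver can unambiguously identify the second with probability $\gamma$, and that the environment's state for the second is at most $\kappa$ times its state for the first. Then the quantum capacity is at least $(\gamma/2\kappa)^{C\log(2/\gamma)}$ for a universal constant $C$.

In particular, the complement of the qubit depolarizing channel with small noise $\lambda$ has capacity at least $2^{-O(\log^2(1/\lambda))}$, while its one-letter coherent information is at most $2^{-\Omega(1/\lambda)}$. A lower bound of the same form holds for a channel that transmits with small probability $p$ and otherwise passes its input to the environment through fixed, non-unitary Lindbladian noise. For fixed amplitude damping noise of strength below $1/2$, the capacity is polynomial in $p$. Finally, stabilizer codes need length $2^{\Omega(1/\sqrt\lambda)}$ to deliver a qubit to the environment of depolarizing noise, whereas quasi-polynomial length suffices for general codes.
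\end{abstract}

\maketitle

\section{Introduction}
One might expect a channel to be useless for quantum communication when its environment receives nearly all of the input. A series of examples shows otherwise. Leung and Watrous \cite{LW} proved that the complement of the qubit depolarizing channel has positive quantum capacity at every non-zero noise strength. Similar behavior was found for the complement of the dephrasure channel \cite{LLS} and for generalized erasure channels \cite{SG}. Siddhu \cite{Sid} traced it to logarithmic singularities of the entropy, and Singh and Datta \cite{SD} developed this into a general test for positive capacity.

LaRacuente and Smith \cite{LS} explained the effect through \textit{fragility}: arbitrarily weak noise $\Phi$ can reduce mutual information by an unbounded factor. They deduced that for a wide class of $\Phi$, the channel
\begin{equation} \label{eq:psi}
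\Psi_p(\rho) := p \proj{0} \otimes \rho + (1-p) \proj{1} \otimes \Phi^c(\rho)
\end{equation}
has positive private capacity for every $p>0$. Here $\Phi^c$ is the complement of $\Phi$, so the environment of $\Psi_p$ receives $\Phi(\rho)$ with probability $1-p$. Fragility of relative entropy is now known to hold for every non-unitary channel that does not increase dimension \cite{BGSW}.

These results concern positivity. In this work we ask how much quantum information fragility can carry. We write $Q$ for the quantum capacity, $Q^{(1)}$ for the one-letter coherent information, and $\Psi(\psi)$ for $\Psi(\proj{\psi})$. All systems are finite-dimensional, and $\log$ has base 2. For $0 < \gamma \leq 1 \leq \kappa$, we call orthonormal inputs $(\psi, \phi)$ a \textit{$(\gamma,\kappa)$-fragile pair} for a channel $\Psi$ if
\begin{equation} \label{eq:pair}
\tr \big( (\id - P) \Psi(\phi) \big) \geq \gamma \qquad \text{and} \qquad \Psi^c(\phi) \leq \kappa \, \Psi^c(\psi) ,
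\end{equation}
where $P$ is the support projection of $\Psi(\psi)$. The receiver can sometimes rule out $\psi$ with certainty, and the environment never can. Such a pair exists, for instance, under the hypothesis of \cite[Theorem 1]{Sid}.

The known way to use a fragile pair is to send $\phi$ with a small probability $\epsilon$ and $\psi$ otherwise. The receiver's Holevo information is at least $\gamma \epsilon \log(1/\epsilon)$, and the environment's is at most $\epsilon \log \kappa$. The first bound exceeds the second only when $\epsilon < \kappa^{-1/\gamma}$, so the resulting quantum rate is exponentially small in $1/\gamma$. For depolarizing noise of strength $\lambda$, the rate obtained in \cite{LW} is $2^{-\Theta(\lambda^{-1} \log(1/\lambda))}$. To our knowledge, no better order was known as $\lambda \to 0$. Our main result replaces the exponent $1/\gamma$ by its logarithm.

\begin{theorem}[Amplification] \label{thm:main}
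There is a universal constant $C$ with the following property. If a channel $\Psi$ has a $(\gamma,\kappa)$-fragile pair, then one qubit can be sent with entanglement fidelity at least $0.99$ through at most $(2\kappa/\gamma)^{C \log(2/\gamma)}$ uses of $\Psi$, and
\[ Q(\Psi) \geq \Big( \frac{\gamma}{2 \kappa} \Big)^{C \log (2/\gamma)} . \]
\end{theorem}

Theorem \ref{thm:main} is proven in Section \ref{sec:amplify}. The bound does not depend on any dimension. Our proof gives $C = 4000$, which we have not tried to optimize, so its interest is in the asymptotic regime. The same $C$ appears below.

For the channels of Equation \eqref{eq:psi}, we obtain quasi-polynomial rates from any non-unitary Markovian noise. For the two standard qubit examples, we also show that the one-letter formula misses these rates by an exponential factor.

\begin{theorem}[Rates at High Loss] \label{thm:loss}
Let $\Psi_p$ be as in Equation \eqref{eq:psi}, with $0 < p \leq 1/2$.
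\begin{enumerate}
\item Let $\Phi = \exp(-t\L)$, where $t > 0$ and $\L$ is a Lindbladian that is not purely Hamiltonian. There is a constant $C'$, depending on $\L$ and $t$ but not on $p$, for which
\[ Q(\Psi_p) \geq 2^{-C' \log^2(2/p)} . \]
\item If $\Phi$ is qubit dephasing of strength $\lambda \in (0,1)$, then
\[ Q^{(1)}(\Psi_p) \leq e^{-(1-\lambda)^2/(2p)} , \qquad (p \lambda / 4)^{C \log(2/p)} \leq Q(\Psi_p) \leq 2p . \]
\item If $\Phi$ is qubit amplitude damping of strength $\lambda \in (0,1/2)$, then
\[ Q^{(1)}(\Psi_p) \leq e^{-(1-2\lambda)/(2p)} , \qquad (p \lambda / 2)^{C \log(3/\lambda)} \leq Q(\Psi_p) \leq 2p . \]
In particular, $Q(\Psi_p) = p^{\Theta(1)}$ as $p \to 0$ with $\lambda$ fixed.
\end{enumerate}
\end{theorem}

We next return to the channel of Leung and Watrous. Here we also show that stabilizer codes cannot match the length of our codes.

\begin{theorem}[The Environment of Weak Noise] \label{thm:env}
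Let $\E(\rho) = \tr(\rho) \id/d$ on a system of dimension $d \geq 2$, and let $0 < \lambda \leq 1$. If $\Phi$ is a channel on this system and $\Phi - \lambda \E$ is completely positive, then
\[ Q(\Phi^c) \geq \Big( \frac{\lambda^2}{2d} \Big)^{C \log (2/\lambda)} . \]
For the qubit depolarizing channel $\Phi_\lambda = (1-\lambda) \Id + \lambda \E$, the following also hold.
\begin{enumerate}
\item If $\lambda \leq 0.01$, then $Q^{(1)}(\Phi_\lambda^c) \leq e^{-1/(4\lambda)}$.
\item Some code of length at most $(4/\lambda^2)^{C \log(2/\lambda)}$ sends a qubit through $\Phi_\lambda^c$ with entanglement fidelity at least $0.99$.
\item Any stabilizer code that sends one or more qubits through $\Phi_\lambda^c$ with this fidelity, under any decoder, has length at least $\frac12 \, 2^{c/\sqrt{\lambda}}$. Here $c > 0$ is universal.
\end{enumerate}
\end{theorem}

The one-letter bounds are computed in Section \ref{sec:examples}. The other parts of Theorems \ref{thm:loss} and \ref{thm:env} are proven in Section \ref{sec:apply}. We do not determine whether the dephasing and depolarizing capacities are polynomial or only quasi-polynomial.

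Superadditivity of coherent information has long been known \cite{DSS}. It can shift the noise threshold for positive capacity \cite{Aga}, and detecting that capacity can take arbitrarily many channel uses \cite{Cub, Bha}. Our contribution is a quantitative lower bound on the rate, obtained from the two numbers in Equation \eqref{eq:pair}. Private communication is easier in this setting. Signaling with $\psi$ against a weak mixture of $\phi$ into $\psi$ gives the receiver information of first order in the weight and the environment information of second order. An asymmetry of supports of this kind is used in \cite{ZW}. Such mixed signals do not by themselves give a quantum code, because the sender keeps their purification.

Our codes alternate three steps. The first is repetition. The second spreads one excitation coherently over many blocks. It is a form of pulse-position coding, related to \cite{DPW} and to convex splitting \cite{ADJ}. The third, which we believe is new, resets $\kappa$ to a fixed value while losing only a small part of $\gamma$. The stabilizer bound uses the theorem of Park and Pham \cite{PP}.

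\section{Background}
We describe a channel $\Psi$ by an isometry $V : A \to B \otimes E$. Tracing out $E$ gives $\Psi$, and tracing out $B$ gives $\Psi^c$. An operator $T$ on $B$ is identified with $T \otimes \id^E$. We apply terms such as ``fragile pair'' to $V$ as well as to $\Psi$. We write $H$ for entropy and $h$ for binary entropy. We recall that
\[ I_c(\rho, \Psi) := H(\Psi(\rho)) - H(\Psi^c(\rho)) , \qquad Q^{(1)}(\Psi) := \max_\rho I_c(\rho, \Psi) , \]
and that $Q(\Psi) = \sup_n Q^{(1)}(\Psi^{\otimes n})/n$ \cite{Dev}.

A \textit{one-qubit code} consists of an isometric encoding of $\CC^2$ and a decoding channel from the receiver's system to $\CC^2$. Its entanglement fidelity $F$ is the overlap with a Bell state after half of that Bell state is encoded, sent, and decoded. If the code has length $n$ and $\pi$ is its maximally mixed state, then
\[ I_c(\pi, \Psi^{\otimes n}) \geq 1 - h(1-F) - (1-F) \log 3 . \]
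Indeed, neither decoding nor twirling increases coherent information, and the right-hand side is the value for the twirled state. Hence
\begin{equation} \label{eq:fid}
F \geq 0.99 \quad \implies \quad I_c(\pi, \Psi^{\otimes n}) \geq 0.9 \quad \text{and} \quad Q(\Psi) \geq \frac{1}{2n} .
\end{equation}

An order relation between states of the environment is equivalent to an operator identity at the receiver. This is a form of Douglas's factorization lemma \cite{Dou}.

\begin{lemma} \label{lem:douglas}
Let $u, v \in B \otimes E$. Then $\tr_B \proj{v} \leq \kappa \tr_B \proj{u}$ if and only if $v = Tu$ for an operator $T$ on $B$ with $\|T\|^2 \leq \kappa$.
\end{lemma}
\begin{proof}
For $e \in E$, let $u_e := (\id \otimes \bra{e}) u$, and define $v_e$ likewise. The order relation says that $\|v_e\|^2 \leq \kappa \|u_e\|^2$ for every $e$. In that case $u_e \mapsto v_e$ is a well-defined linear map of norm at most $\sqrt\kappa$ on a subspace of $B$, and we extend it by zero. The converse is immediate.
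\end{proof}

We also recall the multiplicative Chernoff bound, a consequence of \cite[Theorem 1]{Hoe}. If $\bar X$ is the average of $m$ independent random variables with values in $[0,\kappa]$ and common mean $\ell$, then
\begin{equation} \label{eq:chernoff}
\Pr[\bar X \leq \ell/2] \leq e^{-m \ell/(8\kappa)} .
\end{equation}

\subsection{Semigroups}
We write $\Phi_1 \leq_{cp} \Phi_2$ when $\Phi_2 - \Phi_1$ is completely positive. For a completely positive map $\Phi$, let $\K(\Phi)$ be the span of its Kraus operators, which is the support of its Choi matrix after vectorization. Then $\Phi_1 \leq_{cp} \kappa \Phi_2$ for some finite $\kappa$ exactly when $\K(\Phi_1) \subseteq \K(\Phi_2)$.

A Lindbladian has the form
\[ \L(\rho) = G \rho + \rho G^\dagger - \sum_j L_j \rho L_j^\dagger , \qquad G + G^\dagger = \sum_j L_j^\dagger L_j , \]
and generates the quantum Markov semigroup $\Phi^t = \exp(-t\L)$. If every $L_j$ is a multiple of the identity, then $\L$ is purely Hamiltonian.

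\begin{lemma} \label{lem:semigroup}
If $\L$ is not purely Hamiltonian and $t>0$, then $\Phi^t(\phi) \leq \kappa \Phi^t(\psi)$ for some orthonormal $\psi, \phi$ and some finite $\kappa \geq 1$.
\end{lemma}
\begin{proof}
The Dyson series expresses $\Phi^t(\rho)$ as a sum over $k \geq 0$ and $j_1, \dots, j_k$ of integrals of $M \rho M^\dagger$, where
\[ M = e^{-(t-s_k)G} L_{j_k} \cdots e^{-(s_2-s_1)G} L_{j_1} e^{-s_1 G} , \qquad 0 \leq s_1 \leq \dots \leq s_k \leq t . \]
A matrix is orthogonal to $\K(\Phi^t)$ exactly when it is orthogonal to almost every such $M$, and hence to every such $M$ by continuity. So these operators span $\K(\Phi^t)$. The product $M L_j$ has the same form, with one more jump at time zero. Therefore $\K(\Phi^t) L_j \subseteq \K(\Phi^t)$.

Choose a non-scalar $L_j$ and a unit vector $\psi$ that is not one of its eigenvectors. For a suitable linear combination $O$ of $L_j$ and $\id$, the vector $\phi := O\psi$ is a unit vector orthogonal to $\psi$. Since $\K(\Phi^t) O \subseteq \K(\Phi^t)$, we have $\Phi^t(O \cdot O^\dagger) \leq_{cp} \kappa \Phi^t$ for some $\kappa \geq 1$. Evaluating both sides on $\psi$ completes the Lemma.
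\end{proof}

\section{Examples of Fragile Pairs and One-Letter Rates} \label{sec:examples}
In this Section only, $H$, $h$, and $I_c$ are computed with the natural logarithm. We convert the final bounds on $Q^{(1)}$ to bits. A qubit density $\sigma$ has entropy
\[ H(\sigma) = \ln 2 - \sum_{k \geq 1} \frac{(1 - 4 \det \sigma)^k}{2k(2k-1)} . \]
Hence for qubit densities,
\begin{equation} \label{eq:det}
\det \sigma \geq \det \omega \quad \implies \quad H(\sigma) - H(\omega) \geq 2 (\det \sigma - \det \omega) .
\end{equation}
We also use that $h(y) \leq y \ln (e/y)$, and that for $\alpha, \beta > 0$,
\begin{equation} \label{eq:max}
\max_{y > 0} \big( \alpha y \ln (e/y) - \beta y \big) = \alpha e^{-\beta/\alpha} .
\end{equation}

Up to an isometry, the complement of $\Psi_p$ is $\rho \mapsto p \tr(\rho) \oplus (1-p) \Phi(\rho)$. The receiver of $\Psi_p$ distinguishes orthogonal inputs perfectly in the first branch. So for orthonormal $\psi, \phi$ and $\kappa \geq 1$,
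\begin{equation} \label{eq:transfer}
\Phi(\phi) \leq \kappa \Phi(\psi) \quad \implies \quad (\psi,\phi) \text{ is $(p,\kappa)$-fragile for } \Psi_p .
\end{equation}

\begin{exam}[Dephasing and Amplitude Damping] \label{exam:qubit}
Dephasing of strength $\lambda$ multiplies off-diagonal entries by $1-\lambda$. By Equation \eqref{eq:transfer}, $(\ket{+}, \ket{-})$ is $(p, 2/\lambda)$-fragile for the corresponding $\Psi_p$. Amplitude damping of strength $\lambda$ is the channel from $A$ to $E$ given by
\begin{equation} \label{eq:ad}
V_\lambda \ket{0} = \ket{0}^B \ket{0}^E , \qquad V_\lambda \ket{1} = \sqrt{\lambda} \, \ket{1}^B \ket{0}^E + \sqrt{1-\lambda} \, \ket{0}^B \ket{1}^E .
\end{equation}
In this case $(\ket{1}, \ket{0})$ is $(p, 1/\lambda)$-fragile for $\Psi_p$.

Let $\rho$ be a qubit density, and let $r := \bra{1} \rho \ket{1}$. For dephasing,
\[ \det \Phi^c(\rho) = \big( 1 - (1-\lambda)^2 \big) r (1-r) , \qquad \det \Phi(\rho) = \det \Phi^c(\rho) + (1-\lambda)^2 \det \rho . \]
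For amplitude damping,
\[ \det \Phi^c(\rho) = \lambda \det \rho + \lambda(1-\lambda) r^2 , \qquad \det \Phi(\rho) = \det \Phi^c(\rho) + (1 - 2\lambda) \det \rho . \]
Set $b := (1-\lambda)^2$ in the first case and $b := 1 - 2\lambda$ in the second, and assume $b>0$. Let $y \leq 1/2$ be the smaller eigenvalue of $\rho$, so that $2 \det \rho \geq y$. By Equation \eqref{eq:det},
\[ I_c(\rho, \Psi_p) = p H(\rho) - (1-p) \big( H(\Phi(\rho)) - H(\Phi^c(\rho)) \big) \leq p y \ln(e/y) - (1-p) b y . \]
For $p \leq 1/2$, Equation \eqref{eq:max} now gives
\[ Q^{(1)}(\Psi_p) \leq \frac{p}{\ln 2} \, e^{-(1-p)b/p} \leq e^{-b/(2p)} . \]
\end{exam}

\begin{exam}[Depolarizing] \label{exam:depol}
Suppose that $\Phi \geq_{cp} \lambda \E$ as in Theorem \ref{thm:env}. Then
\[ \Phi(\proj{1}) \leq \id \leq (d/\lambda) \, \Phi(\proj{0}) . \]
We may choose Kraus operators for $\Phi$ that include all of the $\sqrt{\lambda/d} \, \ket{i}\bra{j}$, and let $\Phi^c$ output the register that labels them. The labels with $j = 1$ have total probability $0$ on input $\ket{0}$ and $\lambda$ on input $\ket{1}$. Hence $(\ket{0}, \ket{1})$ is $(\lambda, d/\lambda)$-fragile for $\Phi^c$.

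Now take the qubit channel $\Phi_\lambda$ with $\lambda \leq 0.01$, and let $q := \lambda/2$. By unitary covariance, it suffices to consider $\rho = \mathrm{diag}(1-y, y)$ with $y \leq 1/2$. Applying $\Phi_\lambda$ to half of $\sqrt{1-y} \ket{00} + \sqrt{y} \ket{11}$ gives the eigenvalues $q(1-y)$ and $qy$, together with a $2 \times 2$ block of trace $1-q$. After normalization, that block has determinant
\[ y (1-y) \Big( 1 - \frac{(1-2q)^2}{(1-q)^2} \Big) \leq \frac{2 q y}{1-q} . \]
Its smaller eigenvalue $z$ is at most twice its determinant, so $z \leq 5qy$. Therefore
\[ H(\Phi_\lambda^c(\rho)) = h(q) + q h(y) + (1-q) h(z) \leq h(q) + 6 q y \ln \frac{e}{y} + 5 q y \ln \frac{1}{5q} . \]
Also $\det \Phi_\lambda(\rho) = q(1-q) + (1-\lambda)^2 y (1-y)$. By Equation \eqref{eq:det},
\[ H(\Phi_\lambda(\rho)) \geq h(q) + (1-\lambda)^2 y . \]
In our range of $\lambda$ we have $(1-\lambda)^2 - 5q \ln(1/(5q)) \geq 3/4$. Equation \eqref{eq:max} yields
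\[ Q^{(1)}(\Phi_\lambda^c) \leq \frac{3\lambda}{\ln 2} \, e^{-1/(4\lambda)} \leq e^{-1/(4\lambda)} . \]
\end{exam}

\section{Amplifying a Fragile Pair} \label{sec:amplify}
Given an isometry $V$ and orthonormal inputs $(\psi,\phi)$, we write $u := V\psi$ and $v := V\phi$. As before, $P$ is the support projection of $\tr_E \proj{u}$, so $Pu = u$. We call
\[ \ell := \| (\id - P) v \|^2 \]
the \textit{detection probability} of the pair. A \textit{witness} for the pair is an operator $W$ on $B$ such that
\[ W = (\id - P) W P \qquad \text{and} \qquad W u = (\id - P) v . \]
A $(\gamma,\kappa)$-fragile pair has $\ell \geq \gamma$. With $T$ as in Lemma \ref{lem:douglas}, it has the witness $(\id - P) T P$.

The proof of Theorem \ref{thm:main} is organized as follows:
\begin{itemize}
\item Repeating a pair twice nearly doubles a small $\ell$, but it squares $\kappa$.
\item Spreading a pair over many blocks keeps $\ell$ and makes $W^\dagger W$ concentrate. The number of blocks needed is of order $\kappa$. If $\ell$ is near 1, the result is a good code.
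\item After spreading, one auxiliary qubit can reset $\kappa$ to a fixed value at a small cost in $\ell$. This auxiliary qubit can be built from the channel itself.
\end{itemize}
The first two steps alone require about $1/\gamma$ repetitions and then $\kappa^{O(1/\gamma)}$ blocks. With the third, each constant-factor gain in $\ell$ costs the same polynomial factor in length.

\subsection{Repeating, Spreading, and Decoding}
\begin{lemma} \label{lem:spread}
Let $(\psi,\phi)$ be $(\gamma,\kappa)$-fragile for $V$, with detection probability $\ell$.
\begin{enumerate}
\item The pair $(\psi^{\otimes j}, \phi^{\otimes j})$ is $(1 - (1-\gamma)^j, \kappa^j)$-fragile for $V^{\otimes j}$.
\item The vectors
\[ \psi_m := \psi^{\otimes m} , \qquad \phi_m := \frac{1}{\sqrt m} \sum_{i=1}^m \psi^{\otimes (i-1)} \otimes \phi \otimes \psi^{\otimes (m-i)} \]
are orthonormal and have detection probability $\ell$ for $V^{\otimes m}$. Their images satisfy $v_m = T_m u_m$ for an operator $T_m$ on $B^{\otimes m}$ with $\|T_m\|^2 \leq m\kappa$. Let $W_m := (\id - P^{\otimes m}) T_m P^{\otimes m}$ be the associated witness. In the state $u_m$, the observable $W_m^\dagger W_m$ is distributed as the average of $m$ independent variables with values in $[0,\kappa]$ and mean $\ell$. In particular, its variance is at most $\kappa \ell / m$.
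\end{enumerate}
\end{lemma}
\begin{proof}
For part (1), the support projection is $P^{\otimes j}$, and $\|P^{\otimes j} v^{\otimes j}\|^2 = (1-\ell)^j$. The order relation in Equation \eqref{eq:pair} is preserved by tensor powers.

For part (2), orthonormality follows from that of $\psi$ and $\phi$. Write $v = Tu$ with $\|T\|^2 \leq \kappa$, and let $W := (\id - P) T P$. Let $T_m$ be $m^{-1/2}$ times the sum of the copies of $T$ on the $m$ factors. Then $v_m = T_m u_m$, and
\[ W_m = \frac{1}{\sqrt m} \sum_{i=1}^m P^{\otimes(i-1)} \otimes W \otimes P^{\otimes (m-i)} . \]
Since $PW = 0$, the summands have mutually orthogonal ranges. Hence
\[ W_m^\dagger W_m = \frac1m \sum_{i=1}^m P^{\otimes(i-1)} \otimes W^\dagger W \otimes P^{\otimes (m-i)} . \]
The range of $P^{\otimes m}$ is invariant and contains the product state $u_m = u^{\otimes m}$. On that range, this operator is the average of $m$ single-factor copies of $W^\dagger W$. Each has spectrum in $[0,\kappa]$ and mean $\|Wu\|^2 = \ell$. In particular, $\|W_m u_m\|^2 = \ell$.
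\end{proof}

\begin{lemma} \label{lem:decode}
An orthonormal pair with witness $W$ spans a one-qubit code whose entanglement fidelity is at least $1 - \|(W^\dagger W - \id) u\|$.
\end{lemma}
\begin{proof}
Let $\epsilon := \|(W^\dagger W - \id) u\|$. We may assume $\epsilon \leq 1$. Write the polar decomposition $W = J |W|$, where the partial isometry $J$ has the same range as $W$. Then $J^\dagger P = 0$, so
\[ J^\dagger u = 0 , \qquad J^\dagger v = J^\dagger (\id - P) v = |W| u . \]
The receiver applies the isometry
\[ D := \ket{0} \otimes (\id - J J^\dagger) + \ket{1} \otimes J^\dagger \]
and keeps the new qubit. With a reference qubit, the resulting state is $(\ket{0} \otimes Du + \ket{1} \otimes Dv)/\sqrt2$. Its inner product with the Bell state tensored with $u$ is $(1 + \langle u, |W| u \rangle)/2$. Since $|s - 1| \leq |s^2 - 1|$ for $s \geq 0$, we have $\langle u, |W| u \rangle \geq 1 - \epsilon$. The fidelity is thus at least $(1 - \epsilon/2)^2 \geq 1 - \epsilon$.
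\end{proof}

\subsection{Resetting the Order Constant}
Let $U : \CC^2 \to B' \otimes E'$ be an isometry, and write $\beta_0 := U\ket{0}$ and $\beta_1 := U \ket{1}$. We call $U$ a \textit{$\mu$-switch} if there are operators $S_\pm$ on $B'$ with $\|S_\pm\|^2 \leq \mu$ and
\begin{equation} \label{eq:switch}
S_+ \beta_0 = \beta_1 , \qquad S_+ \beta_1 = 0 , \qquad S_- \beta_1 = \beta_0 , \qquad S_- \beta_0 = 0 .
\end{equation}
Necessarily $\mu \geq 1$. When $\mu$ is large, a switch may be a very noisy channel to $B'$.

The next Lemma is the main step. We add to $\psi$ a small component along $\phi$, marked by the switch. That component bounds the environment's ability to tell the new pair apart, no matter how well it could tell $\psi$ from $\phi$. It would also trigger the receiver's test $\id - P$. Using $W$ and $S_+$, however, the receiver can cancel this false alarm by interference.

\begin{lemma} \label{lem:reset}
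Let $(\psi,\phi)$ be an orthonormal pair for $V$ with detection probability $\ell > 0$. Suppose it has a witness $W$ with $\|W^\dagger W u\|^2 \leq 2\ell$. Let $U$ be a $\mu$-switch, and let $a := (10\mu)^{-1/2}$. Then
\[ \psi' := \frac{\psi \otimes \ket{0} - a \, \phi \otimes \ket{1}}{\sqrt{1+a^2}} , \qquad \phi' := \phi \otimes \ket{0} \]
form a $(5\ell/6, \, 11\mu^2)$-fragile pair for $V \otimes U$.
\end{lemma}
\begin{proof}
The new vectors are orthonormal, and their images are
\[ u' = \frac{u \otimes \beta_0 - a \, v \otimes \beta_1}{\sqrt{1+a^2}} , \qquad v' = v \otimes \beta_0 . \]
By Equation \eqref{eq:switch}, $v' = -a^{-1} \sqrt{1+a^2} \, S_- u'$. This operator acts on $B'$ and has squared norm at most $(1 + 10\mu) \mu \leq 11 \mu^2$. Lemma \ref{lem:douglas} gives the required order relation.

To bound the detection probability, define the operator
\[ \Lambda := (\id - P) \otimes \id + a \, W \otimes S_+ \]
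on $B \otimes B'$. We have
\[ \Lambda (u \otimes \beta_0) = a \, Wu \otimes \beta_1 , \qquad \Lambda (v \otimes \beta_1) = Wu \otimes \beta_1 . \]
Hence $\Lambda u' = 0$. Because $\Lambda$ acts only on the receiver's systems, $\Lambda P' = 0$, where $P'$ is the support projection of the marginal of $u'$ on $B \otimes B'$.

Let $\chi := Wu \otimes \beta_0$. Since $\Lambda v' = Wu \otimes \beta_0 + a \, Wv \otimes \beta_1$ and $\beta_0 \perp \beta_1$,
\begin{equation} \label{eq:overlap}
\ell = \langle \chi, \Lambda v' \rangle = \langle \Lambda^\dagger \chi, (\id - P') v' \rangle .
\end{equation}
Furthermore,
\[ \Lambda^\dagger \chi = Wu \otimes \beta_0 + a \, W^\dagger W u \otimes S_+^\dagger \beta_0 . \]
The first term lies in the range of $\id - P$, and the second lies in the range of $P$. So
\[ \|\Lambda^\dagger \chi\|^2 \leq \ell + 2 a^2 \mu \ell = 6\ell/5 . \]
The Cauchy--Schwarz inequality in Equation \eqref{eq:overlap} gives $\|(\id - P') v'\|^2 \geq 5\ell/6$.
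\end{proof}

\begin{prop} \label{prop:recursion}
Let $U$ be a $\mu$-switch, and let $K := 11\mu^2$. Suppose that $V$ has a $(\gamma, K)$-fragile pair. Then there is a one-qubit code with entanglement fidelity at least $0.997$ that uses at most $K^{37 \log(2/\gamma)}$ blocks, each a copy of $V$ or of $U$.
\end{prop}
\begin{proof}
Note that $K \geq 11$. Suppose that a product of $N$ blocks has a $(g,K)$-fragile pair with $g < 1/5$. We apply the following round.

First, Lemma \ref{lem:spread}(1) with $j = 2$ gives a $(9g/5, K^2)$-fragile pair on $2N$ blocks. Let $\ell \geq 9g/5$ be its detection probability. Second, Lemma \ref{lem:spread}(2) with $m = \lceil K^2 \rceil$ gives a pair with the same detection probability and a witness satisfying
\[ \|W^\dagger W u\|^2 \leq \ell^2 + K^2 \ell / m \leq 2\ell . \]
Third, Lemma \ref{lem:reset} gives a $(3g/2, K)$-fragile pair. It uses $2mN + 1 \leq K^3 N$ blocks.

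Start from $N = 1$ and $g = \gamma$, and repeat until $g \geq 1/5$. The number $L$ of rounds satisfies $(3/2)^L \leq 1/\gamma$, so $L \leq 2 \log(1/\gamma)$. We obtain a $(1/5, K)$-fragile pair on at most $K^{6 \log(1/\gamma)}$ blocks.

Finally, apply Lemma \ref{lem:spread}(1) with $j = 30$, followed by Lemma \ref{lem:spread}(2) with $m = \lceil K^{35} \rceil$. The resulting $W^\dagger W$ has mean between $1 - (4/5)^{30}$ and $1$, and variance at most $K^{-5}$. Hence
\[ \|(W^\dagger W - \id) u\|^2 \leq (4/5)^{60} + 11^{-5} < (0.003)^2 . \]
Lemma \ref{lem:decode} gives the stated fidelity. This last stage multiplies the number of blocks by at most $60 K^{35} \leq K^{37}$. The total is at most $K^{6 \log(1/\gamma) + 37} \leq K^{37 \log(2/\gamma)}$.
\end{proof}

\subsection{Building a Switch from a Fragile Pair}
It remains to supply the switches. A sufficiently spread fragile pair is exponentially close to one.

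\begin{lemma} \label{lem:switch}
Let $(\psi,\phi)$ be $(\gamma,\kappa)$-fragile for $V$, and let $m$ be such that
\[ \delta := \sqrt{2 m \kappa} \; e^{-m\gamma/(16\kappa)} \leq 1/6 . \]
Let $U_0$ be the isometry $\ket{0} \mapsto u_m$, $\ket{1} \mapsto v_m$, with notation as in Lemma \ref{lem:spread}. Then there is a $\mu$-switch $U : \CC^2 \to B^{\otimes m} \otimes E^{\otimes m}$ with
\[ \mu = 900 \, m^2 \kappa^2 / \gamma , \qquad \|U - U_0\| \leq 7\delta . \]
\end{lemma}
\begin{proof}
In this proof, $u, v, T, W, P$ stand for $u_m, v_m, T_m, W_m, P^{\otimes m}$. Let $\Pi$ be the spectral projection of $W^\dagger W$ for $[\gamma/2, \infty)$. Then $\Pi \leq P$. By Lemma \ref{lem:spread}(2) and Equation \eqref{eq:chernoff},
\[ \|(\id - \Pi) u\|^2 \leq e^{-m\gamma/(8\kappa)} . \]
Set $\beta_0 := \Pi u / \|\Pi u\|$. Then $\|\beta_0 - u\|^2 \leq 2 \|(\id - \Pi) u\|^2 \leq \delta^2/(m\kappa)$. Since $\|T\|^2 \leq m\kappa$,
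\[ \|\beta_0 - u\| \leq \delta , \qquad \|T \beta_0 - v\| \leq \delta . \]
Let $z := \langle \beta_0, T\beta_0 \rangle$. As $u \perp v$, we have $|z| \leq 2\delta$, and thus $\|(T - z)\beta_0 - v\| \leq 3\delta$. The number $s := \|(T-z)\beta_0\|$ therefore satisfies $|s - 1| \leq 3\delta \leq 1/2$. Set
\[ R := (T - z)/s , \qquad \beta_1 := R \beta_0 . \]
Then $\beta_0, \beta_1$ are orthonormal, $\|\beta_1 - v\| \leq 6\delta$, and $\|R\| \leq 3\sqrt{m\kappa}$. The isometry $U$ with columns $\beta_0, \beta_1$ is within $7\delta$ of $U_0$.

Taking the inverse on the range of $\Pi$, define
\[ S_- := s \, (W^\dagger W)^{-1} \Pi W^\dagger , \qquad S_+ := R (\id - R S_-) . \]
Since $P\beta_0 = \beta_0$, we have $W^\dagger \beta_0 = 0$ and $W^\dagger T \beta_0 = W^\dagger W \beta_0$. It follows that $S_- \beta_0 = 0$ and $S_- \beta_1 = \beta_0$. These imply $S_+ \beta_0 = \beta_1$ and $S_+ \beta_1 = R(\beta_1 - R\beta_0) = 0$. Finally,
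\[ \|S_-\| \leq s \sqrt{2/\gamma} \leq \frac{3}{\sqrt\gamma} , \qquad \|S_+\| \leq 3 \sqrt{m\kappa} + \frac{27 m \kappa}{\sqrt\gamma} \leq \frac{30 m \kappa}{\sqrt\gamma} . \qedhere \]
\end{proof}

\begin{cor} \label{cor:replace}
Suppose that $\Psi$ has a $(\gamma,\kappa)$-fragile pair, and let $x := 2\kappa/\gamma$. There is a $\mu$-switch $U$ with $\kappa \leq 11\mu^2 \leq x^{100}$ that has the following property. In any one-qubit code using at most $x^{3700 \log x}$ copies of $U$ alongside other channels, each copy of $U$ can be replaced by at most $x^{19} - 1$ uses of $\Psi$. The total loss in entanglement fidelity is at most $0.002$.
\end{cor}
\begin{proof}
Note that $x \geq 2$. Take $m := \lceil x^{18} \rceil$, so that $m + 1 \leq 2x^{18} \leq x^{19}$. In Lemma \ref{lem:switch},
\[ \delta \leq x^{10} e^{-x^{17}/8} \leq x^{10} e^{-8192 x} \leq 1/6 , \qquad \kappa \leq \mu \leq 900 x^{38} . \]
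Hence $11 \mu^2 \leq 2^{24} x^{76} \leq x^{100}$.

The isometry $U_0$ is an encoding followed by $m$ uses of the isometry of $\Psi$. Replacing $N$ copies of $U$ by $U_0$ moves the joint output vector by at most $7N\delta$. Since $\log x \cdot \ln x \leq x$ for $x \geq 2$, we have $N \leq e^{3700 x}$, and so $7N\delta \leq 10^{-3}$. With the same decoder, the entanglement fidelity changes by at most twice this amount.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x := 2\kappa/\gamma$, take $U$ from Corollary \ref{cor:replace}, and let $K := 11\mu^2$. The given pair is also $(\gamma,K)$-fragile. Proposition \ref{prop:recursion} gives a code of fidelity at least $0.997$ on
\[ N \leq x^{3700 \log(2/\gamma)} \leq x^{3700 \log x} \]
blocks. By Corollary \ref{cor:replace}, we obtain a code for $\Psi$ alone with fidelity at least $0.99$ and length $n \leq x^{19} N$. Then $2n \leq x^{4000 \log(2/\gamma)}$. Equation \eqref{eq:fid} completes the Theorem with $C = 4000$.
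\end{proof}

\section{Channels with Arbitrarily High Loss} \label{sec:apply}
\subsection{Rare Perfect Transmission}
\begin{proof}[Proof of Theorem \ref{thm:loss}]
For part (1), Lemma \ref{lem:semigroup} and Equation \eqref{eq:transfer} give a $(p,\kappa)$-fragile pair with $\kappa$ independent of $p$. Theorem \ref{thm:main} yields the claim with $C' = C(1 + \log \kappa)$.

The one-letter bounds in parts (2) and (3) are in Example \ref{exam:qubit}. The lower bound in part (2) is Theorem \ref{thm:main} applied to the $(p, 2/\lambda)$-fragile pair from that Example.

For the lower bound in part (3), we use the rare branch only to build switches. This lets the recursion start from a detection probability that does not depend on $p$. Apply Corollary \ref{cor:replace} to the $(p,1/\lambda)$-fragile pair of Example \ref{exam:qubit}. It gives a switch $U$ with $K := 11\mu^2 \leq x^{100}$, where $x = 2/(p\lambda) \geq 4/\lambda$.

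The receiver can turn one use of $\Psi_p$ into one use of $\Phi^c$ by applying $\Phi^c$ in the first branch and discarding the flag. The isometry of $\Phi^c$ is $V_\lambda$ from Equation \eqref{eq:ad}. For $V_\lambda$, the pair $(\ket{0}, \ket{1})$ has detection probability $\lambda$ and the witness $W = \sqrt\lambda \, \ket{1}\bra{0}$, with $\|W^\dagger W u\|^2 = \lambda^2$. This pair is not fragile, but Lemma \ref{lem:reset} does not require it to be. The Lemma gives a $(5\lambda/6, K)$-fragile pair for $V_\lambda \otimes U$.

Proposition \ref{prop:recursion} now gives a code of fidelity at least $0.997$ on
\[ N \leq x^{3700 \log(3/\lambda)} \leq x^{3700 \log x} \]
blocks. Each block consists of one switch and at most one copy of $V_\lambda$. By Corollary \ref{cor:replace}, there is a code for $\Psi_p$ of length at most $x^{19} N$ and fidelity at least $0.99$. Equation \eqref{eq:fid} yields $Q(\Psi_p) \geq x^{-C \log(3/\lambda)}$.

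For the upper bounds, we recall that $\Phi$ is degradable in both cases \cite{DS, GF}. So no input to $(\Phi^c)^{\otimes n}$ has positive coherent information. The coherent information of an input to $\Psi_p^{\otimes n}$ is an average over the set $S$ of perfectly transmitted positions. At a position in $S$, the receiver holds, up to an isometry, the output of $\Phi^c$ and one more qubit. Each extra qubit adds at most 2 to the coherent information. Since $|S|$ has mean $pn$, we conclude that $Q(\Psi_p) \leq 2p$.
\end{proof}

\subsection{Depolarizing Noise and Stabilizer Codes}
A family $\F$ of subsets of $\{1, \dots, n\}$ is \textit{increasing} if it is closed under taking supersets. We recall the following special case of the Kahn--Kalai conjecture, proven by Park and Pham.

\begin{theorem}[From Theorem 1.1 of \cite{PP}] \label{thm:pp}
There is a universal $K_0 \geq 1$ with the following property. Let $\F$ be a non-empty increasing family that contains at most half of all subsets of $\{1, \dots, n\}$, and let $q := 1/(2 K_0 \log(2n))$. Then there is a family $\G$ of sets such that every member of $\F$ contains a member of $\G$, and
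\[ \sum_{G \in \G} q^{|G|} \leq 1/2 . \]
\end{theorem}

\begin{prop} \label{prop:stab}
Suppose that an $n$-qubit stabilizer code with at least one logical qubit achieves entanglement fidelity at least $0.99$ through $(\Phi_\lambda^c)^{\otimes n}$. Then $\log(2n) \geq 1/(20 K_0 \sqrt\lambda)$.
\end{prop}
\begin{proof}
We may assume there is one logical qubit. Indeed, the first logical qubit has fidelity at least $0.99$ when the others are maximally mixed. The same then holds for some computational basis state of the others, and fixing that state gives a stabilizer code.

We view $\Phi_\lambda^{\otimes n}$ as applying a random Pauli error $e$, which acts non-trivially on each qubit independently with probability $3\lambda/4$. Ignoring phases, let $[e]$ be its coset modulo the stabilizer, and let $s$ be its syndrome. Each syndrome corresponds to four cosets, which differ by the logical operators. For the maximally mixed code state $\pi$,
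\[ H(\Phi_\lambda^{\otimes n}(\pi)) = H(s) + 1 , \qquad H((\Phi_\lambda^c)^{\otimes n}(\pi)) = H([e]) . \]
The second identity holds because distinct cosets map a purification of $\pi$ to orthogonal vectors. By Equation \eqref{eq:fid},
\begin{equation} \label{eq:coset}
H([e] \mid s) \geq 1.9 .
\end{equation}

For $\alpha \in \{X,Y,Z\}$, let $\F_\alpha$ be the family of sets that contain the support of some representative of the logical operator $\alpha$. It is non-empty and increasing. Distinct logical Paulis anticommute, while operators with disjoint supports commute. So if a set lies in two of these families, its complement lies in none, as in the cleaning lemma of \cite{BT}. A set and its complement therefore have at most three memberships in total. Hence some $\F_\alpha$ contains at most half of all subsets. Take $q$ and $\G$ from Theorem \ref{thm:pp} for this family. The members of $\G$ are non-empty, since the sum there is less than 1.

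Call an error \textit{good} if it acts non-trivially on fewer than half of the qubits of every $G \in \G$. If $e$ and $e'$ are good, then the support of $ee'$ contains no member of $\G$. So $ee'$ does not represent $\alpha$. For each syndrome, good errors thus occupy at most two of the four cosets.

Suppose that $2\sqrt\lambda \leq q/5$. By the union bound, the probability $b$ that $e$ is not good satisfies
\[ b \leq \sum_{G \in \G} 2^{|G|} \lambda^{|G|/2} \leq \frac15 \sum_{G \in \G} q^{|G|} \leq 0.1 . \]
Conditioning on whether $e$ is good gives
\[ H([e] \mid s) \leq h(b) + (1-b) + 2b < 1.6 , \]
which contradicts Equation \eqref{eq:coset}. So $2\sqrt\lambda > q/5$, and the Proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:env}]
Example \ref{exam:depol} gives a $(\lambda, d/\lambda)$-fragile pair for $\Phi^c$. The capacity bound and part (2) follow from Theorem \ref{thm:main}. Part (1) is computed in the same Example. Part (3) is Proposition \ref{prop:stab}, with $c = 1/(20K_0)$.
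\end{proof}

\subsection{The Remaining Gap}
In the basis of Pauli labels, every output of $\Phi_\lambda^c$ has diagonal $(1 - 3\lambda/4, \lambda/4, \lambda/4, \lambda/4)$. The entropy of this distribution bounds the capacity from above. As $\lambda \to 0$, we therefore have
\[ 2^{-O(\log^2(1/\lambda))} \leq Q(\Phi_\lambda^c) \leq O(\lambda \log(1/\lambda)) . \]
Theorem \ref{thm:loss}(2) leaves a gap of the same kind for dephasing. One logarithm in our exponent counts the rounds in Proposition \ref{prop:recursion}, and the other comes from the spreading in each round. Amplitude damping avoids the first, because its recursion starts at a constant detection probability. We do not know whether every $(\gamma,\kappa)$-fragile pair yields a capacity of at least $(\gamma/2\kappa)^{O(1)}$. A construction in which all rounds shared a single spreading step would be one route to such a bound.

\end{document}
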